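\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}

\title{Flow Matching for Control-Affine Systems:\\
A Short Proof by Poisson Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a random trajectory--control pair $(X,U)$ of the system
\[
\dot x = f_0(x) + \sum_{i=1}^m u_i f_i(x),
\]
where the $f_i$ are Borel vector fields of at most linear growth and
$\E\int_0^T|U_t|\,dt<\infty$. The \emph{flow matching theorem} says that the
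feedback $u(t,x)=\E[U_t\mid X_t=x]$ reproduces the laws of the states $X_t$.
These laws solve the closed-loop continuity equation, and they are the
marginals of a random solution of the closed-loop ODE. Elamvazhuthi obtained
the second assertion from Ambrosio's superposition principle.

We give a short direct proof. At the jump times of a Poisson process of rate
$\lambda$, we replace the current trajectory by a new sample through the
current state. This preserves the marginals exactly. Two second-moment
identities show that the feedback equation holds in the limit
$\lambda\to\infty$. The proof smooths no measure, solves no differential
equation, and does not use the continuity equation. For square-integrable
controls it also bounds the mean square of the accumulated control error by
$4/\lambda$ times the optimal regression loss. An example shows that the
theorem fails if no integrability is assumed.
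\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu,albergo} builds a vector field from a random
curve by averaging its velocity given its position. Elamvazhuthi \cite{E}
carried this construction over to control-affine systems
\begin{equation}\label{eq:sys}
\dot x = f(x,u) := f_0(x)+\sum_{i=1}^m u_i f_i(x),
\qquad x\in\Rd,\quad t\in I:=[0,T].
\end{equation}
One starts from a random admissible pair $(X,U)$, writes $\mu_t$ for the law
of $X_t$, and forms the feedback $u(t,x)=\E[U_t\mid X_t=x]$. The algorithms of
\cite{E} for transport and stabilization rest on the solution of the
following problem.

\begin{problem}[Realization by feedback]\label{prb}
Suppose that the $f_i$ grow at most linearly and that
$\E\int_I|U_t|\,dt<\infty$. Show that
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla\cdot\big(f(\cdot,u(t,\cdot))\,\mu_t\big)=0
\end{equation}
in the weak sense, and that some random absolutely continuous curve $Z$
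satisfies
\begin{equation}\label{eq:ode}
\dot Z_t=f(Z_t,u(t,Z_t))\ \text{ for a.e. }t,
\qquad Z_t\sim\mu_t\ \text{ for every }t.
\end{equation}
\end{problem}

The two assertions are Theorems 4.1 and 4.4 of \cite{E}, and we refer to them
together as the flow matching theorem. Equation \eqref{eq:ce} follows in a few
lines from the chain rule and the tower property, as in
\cite[Theorem 3.3]{liu}. We include that computation and claim no novelty for
it. The difficulty lies in \eqref{eq:ode}. The feedback is only measurable, so
the closed-loop equation has no evident solution. We know of two earlier ways
to produce one.

The first, taken in \cite{E}, is to apply the \emph{superposition principle}
\cite[Theorem 3.4]{AC} to \eqref{eq:ce}. The standard proof of that principle
convolves the measures and their fluxes with a positive kernel, and then
represents the smoothed solution by characteristics. This representation needs
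the Cauchy--Lipschitz theory, a non-explosion argument and a uniqueness theorem
for the continuity equation; see \cite[Sections 8.1--8.2]{AGS}. The proof ends
with a compactness argument in which both the vector field and the marginals
vary. The principle can also be approached through the decomposition of normal
currents \cite{ST}.

The second is to use a \emph{mimicking theorem} in the tradition of Gy\"ongy
\cite{gyongy}. With zero diffusion, the result of Brunick and Shreve
\cite[Corollary 3.7]{BS} gives \eqref{eq:ode} when
$\E\int_I|\dot X_t|\,dt<\infty$, which need not hold in Problem~\ref{prb}.
This is the work closest to ours. We take from it the plan of gluing path
fragments so that the marginals are preserved, and of passing to a weak limit
with the marginals fixed. To identify the limit, \cite{BS} constructs
concatenated measures, tracks their characteristics, approximates the
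coefficients by randomly sampled step processes, and proves a convergence
result for discrete martingales (Theorem 4.3 and Propositions 4.15, 6.3
and 6.5 there).

The same gluing is used to construct Markov processes in \cite{BJ,pitcho}. For
straight interpolants and a uniform grid it is the difference transition
matching of Shaul, Singer, Gat and Lipman \cite{shaul}. They compare it with an
Euler step of flow matching, and observe that this explains the flow matching
velocity without the continuity equation.

The superposition principle and the mimicking theorem also cover situations
that we do not treat, namely arbitrary solutions of the continuity equation
with a suitably integrable field, and processes with diffusion. Our point is
that Problem~\ref{prb} needs much less.

\section*{Contributions}

\begin{enumerate}
\item \textbf{A short proof of the realization theorem.}
We glue at \emph{Poisson} times. One inequality, Lemma~\ref{lem}(b), then takes
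the place of the smoothing and the theory of characteristics in the first
approach, and of the identification machinery in the second. It is proved by
viewing one sum in two ways, backward and forward in time. Such two-sided
arguments go back to Lyons and Zheng \cite{LZ}, and the inequality is a
time-inhomogeneous relative of the Kipnis--Varadhan bound for reversible
processes \cite{KV}. We have not seen it used for the present purpose. The
resulting Theorem~\ref{thm:real} contains \cite[Theorem 4.4]{E}, with Borel
vector fields in place of $C^2$ ones.

\item \textbf{An explicit error bound.}
If $\E\int_I|U_t|^2dt<\infty$, the same inequality bounds the accumulated
control error of the resampled process, with a constant independent of the
system and the dimension (Corollary~\ref{cor:rate}).

\item \textbf{The role of integrability.}
Theorem 4.1 of \cite{E} is printed without an integrability hypothesis,
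although its proof takes conditional means and exchanges integrals.
Theorem~\ref{thm:ce} states the conditions that these two steps use. They hold
automatically in Problem~\ref{prb}. Proposition~\ref{prop:ex} shows that
\eqref{eq:ce} can be false without them, even when the feedback is well defined
and equal to zero.
\end{enumerate}

\section{Flow Matching: From Averaging to Resampling}

Let the pair $(X_t(\theta),U_t(\theta))$ depend on a latent label $\theta$ with
law $\gamma$, and let $\kappa_{t,x}$ be the conditional law of the label given
$X_t=x$. The feedback $u(t,x)$ is the mean of $U_t$ under $\kappa_{t,x}$.
Algorithm~\ref{alg} never computes this mean. It draws labels from
$\kappa_{t,x}$ at a high rate, and the averaging happens as the dynamics are
integrated in time.

\begin{algorithm}[ht]
\caption{Poisson Resampling at Rate $\lambda>0$}\label{alg}
\begin{algorithmic}[1]
\State Draw a Poisson process $(N_t)_{t\in I}$ of rate $\lambda$, with jump
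times $\tau_1<\dots<\tau_{N_T}$.
\State Independently, draw $\Theta_0\sim\gamma$.
\State For $k=1,\dots,N_T$, draw $\Theta_k$ from $\kappa_{\tau_k,x}$, where
$x=X_{\tau_k}(\Theta_{k-1})$.
\State \textbf{Output:} the label $\Theta(t):=\Theta_{N_t}$ and the state
$Z^\lambda_t:=X_t(\Theta(t))$, for $t\in I$.
\end{algorithmic}
\end{algorithm}

To see why this works, add up the deviations $U-u$ observed just before each
jump. Read backward in time, each discarded label is a fresh sample, so the
terms are orthogonal and the sum has size $\sqrt\lambda$. Read forward in time,
the jumps cannot be anticipated, so the sum equals $\lambda$ times the time
integral of the deviation, up to an error of size $\sqrt\lambda$. The time
integral therefore has size $1/\sqrt\lambda$. Lemma~\ref{lem} makes this
precise.

\section{Notation and Preliminaries}

The fields $f_0,\dots,f_m:\Rd\to\Rd$ are Borel. The space $\Gamma=C(I;\Rd)$
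carries the uniform norm, and $e_t(\omega)=\omega(t)$. Fix $p\in[1,\infty]$ and
a constraint set in $\R^m$, and let $\mathcal U$ consist of the controls in
$L^p(I;\R^m)$ with values in that set. Let $\Omega$ be the set of pairs
$(\omega,\alpha)\in\Gamma\times\mathcal U$ such that $\omega$ is absolutely
continuous and $\dot\omega=f(\omega,\alpha)$ almost everywhere.

As in \cite{E}, the data are a complete separable metric space $M$, a Borel
probability measure $\gamma$ on $M$, and a measurable map
$S=(S^\omega,S^u):M\to\Omega$ defined $\gamma$-almost everywhere. After a
change on a null set, $S$ is an everywhere defined Borel map into
$\Gamma\times L^1$ with values in $\Omega$. We write
\[
X_t(\theta)=S^\omega_t(\theta),\qquad U_t(\theta)=S^u_t(\theta),\qquad
V_t=f(X_t,U_t),\qquad \mu_t=(X_t)_\#\gamma .
\]
For $U_t(\theta)$ we take the jointly Borel representative
$\lim_n n\int_t^{t+1/n}S^u_s(\theta)\,ds$. Here and below, limits and means are
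set to zero where they do not exist. The norm of $L^q(I\times M,dt\otimes\gamma)$
is $\|\cdot\|_q$, and $\mu$ denotes the measure $d\mu_t(x)\,dt$ on $I\times\Rd$.

\paragraph{Conditional means.}
Disintegrating $dt\otimes\gamma$ along $(t,\theta)\mapsto(t,X_t(\theta))$ gives
a Borel probability kernel $\kappa_{t,x}$ on $M$ \cite{kallenberg} such that,
for almost every $t$,
\begin{equation}\label{eq:dis}
\gamma=\int\kappa_{t,x}\,d\mu_t(x),\qquad
\kappa_{t,x}\{X_t=x\}=1\quad\text{for $\mu_t$-a.e. }x .
\end{equation}
For a Borel function $g$ on $I\times M$, put
\[
\bar g(t,x)=\int_M g(t,\theta)\,d\kappa_{t,x}(\theta),\qquad
g^\circ(t,\theta)=g(t,\theta)-\bar g(t,X_t(\theta)).
\]
Thus $g^\circ$ is $g$ minus its conditional expectation given $(t,X_t)$. For
integrable $g$ we have
\[
\int\bar g\,d\mu=\iint g\,dt\,d\gamma,\qquad
\overline{g^\circ}=0\ \ \mu\text{-a.e.},\qquad
\|g^\circ\|_1\le2\|g\|_1,\qquad \|g^\circ\|_2\le\|g\|_2 .
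\]
The feedback and the closed-loop field are
\[
u:=\bar U,\qquad v(t,x):=f(x,u(t,x)).
\]
In the notation of \cite{E}, $u(t,x)$ is the mean of
$\eta_{t,x}=(U_t)_\#\kappa_{t,x}$.

\paragraph{Two textbook facts.}
Besides basic measure theory and probability, we use only the following.
\begin{enumerate}
\item[(F1)] \emph{Variance of a Poisson integral} \cite[Section II.3]{IW}.
Let $N$ be a Poisson process of rate $\lambda$ with respect to a filtration, and
let $H$ be predictable with $\E\int_IH_t^2\,dt<\infty$. Then
\[
\E\Big(\int_IH_t\,dN_t-\lambda\int_IH_t\,dt\Big)^2=\lambda\,\E\int_IH_t^2\,dt .
\]
\item[(F2)] \emph{Compactness in $\Gamma$}
\cite[Theorems 5.1 and 7.3]{billingsley}.
Let $Z^n$ be random elements of $\Gamma$ with a common initial law. Suppose that
$\sup_{|t-s|\le\delta}|Z^n_t-Z^n_s|\to0$ in probability as $\delta\to0$,
uniformly in $n$. Then a subsequence of $(Z^n)$ converges in law.
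\end{enumerate}

We realize step 3 of Algorithm~\ref{alg} in the usual way \cite{kallenberg}:
$\Theta_k$ is a Borel function of $(\tau_k,\Theta_{k-1},\zeta_k)$, where the
$\zeta_k$ are independent uniform variables, independent of $(N,\Theta_0)$. The
filtration at time $t$ is generated by $\Theta_0$, all the $\zeta_k$, and
$(N_s)_{s\le t}$. In this filtration $N$ is Poisson, and $\Theta(t-)$ is adapted
and left-continuous, hence predictable.

\section{Analysis}

We begin with the continuity equation.

\begin{theorem}[Continuity Equation]\label{thm:ce}
Suppose that the mean defining $u(t,x)$ exists for $\mu$-almost every $(t,x)$,
and that $\|V\mathbf 1_{\{|X|\le r\}}\|_1<\infty$ for every $r>0$. Then
\eqref{eq:ce} holds in the weak sense. More precisely, for every
$\varphi\in C^1_c(I\times\Rd)$,
\[
\int\varphi(T,\cdot)\,d\mu_T-\int\varphi(0,\cdot)\,d\mu_0
=\int\big(\partial_t\varphi+\langle\nabla_x\varphi,v\rangle\big)\,d\mu .
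\]
\end{theorem}

\begin{proof}
The function
$g=\frac{d}{dt}\varphi(t,X_t)
=\partial_t\varphi(t,X_t)+\langle\nabla_x\varphi(t,X_t),V_t\rangle$
is integrable. Since $X_t=x$ under $\kappa_{t,x}$ and $f(x,\cdot)$ is affine,
\begin{equation}\label{eq:affine}
\bar V=v\qquad\mu\text{-a.e.}
\end{equation}
Hence $\bar g=\partial_t\varphi+\langle\nabla_x\varphi,v\rangle$, and the claim
is the identity $\iint g\,dt\,d\gamma=\int\bar g\,d\mu$.
\end{proof}

The next lemma is the main step toward the closed-loop trajectories. It needs
no growth condition on the vector fields.

\begin{lemma}[Poisson Resampling]\label{lem}
The output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For every $t\in I$, we have $\Theta(t)\sim\gamma$ and
$Z^\lambda_t\sim\mu_t$. Almost surely, $Z^\lambda$ is absolutely continuous and
$\dot Z^\lambda_t=V_t(\Theta(t))$ for almost every $t$.
\item[(b)] If $g$ is real-valued and $\|g\|_2<\infty$, then
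\[
\E\Big(\int_Ig^\circ(t,\Theta(t))\,dt\Big)^2\le\frac4\lambda\,\|g^\circ\|_2^2 .
\]
\item[(c)] If $g$ is real-valued and $\|g\|_1<\infty$, then
$\E\big|\int_Ig^\circ(t,\Theta(t))\,dt\big|\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $N$, so that $(\Theta_k)$ is a Markov chain. The jump times
almost surely avoid any given null set, so statements valid for almost every
$t$ may be used at $t=\tau_k$. If $\Theta_{k-1}\sim\gamma$, then \eqref{eq:dis}
gives
\begin{equation}\label{eq:pair}
(\Theta_{k-1},\Theta_k)\sim
\int\kappa_{\tau_k,x}\otimes\kappa_{\tau_k,x}\,d\mu_{\tau_k}(x).
\end{equation}
Hence $\Theta_k\sim\gamma$ and
$X_{\tau_k}(\Theta_{k-1})=X_{\tau_k}(\Theta_k)$. By induction, every label has
law $\gamma$, and the finitely many arcs of $Z^\lambda$ join continuously.

(b) Put $H_t=g^\circ(t,\Theta(t-))$ and
\[
A=\int_IH_t\,dN_t=\sum_{k=1}^{N_T}g^\circ(\tau_k,\Theta_{k-1}).
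\]
Condition on $N$ again. By the Markov property and the symmetry of
\eqref{eq:pair}, the law of $\Theta_{k-1}$ given $(\Theta_j)_{j\ge k}$ is
$\kappa_{\tau_k,x}$ with $x=X_{\tau_k}(\Theta_k)$. The $k$th term of $A$ has mean
zero under this law, and all later terms are functions of $(\Theta_j)_{j\ge k}$.
The terms are therefore orthogonal. Averaging over $N$,
\[
\E A^2=\E\sum_{k=1}^{N_T}\int_M g^\circ(\tau_k,\theta)^2\,d\gamma(\theta)
=\lambda\|g^\circ\|_2^2 .
\]
On the other hand, $H$ is predictable and $H_t=g^\circ(t,\Theta(t))$ except at
finitely many times. So (F1) and (a) give
\[
\E\Big(A-\lambda\int_IH_t\,dt\Big)^2=\lambda\|g^\circ\|_2^2 .
\]
By the triangle inequality, $\lambda\int_IH_t\,dt$ has $L^2$ norm at most
$2\sqrt\lambda\,\|g^\circ\|_2$.

(c) Let $h$ be bounded and Borel, and write $g^\circ=(g-h)^\circ+h^\circ$. By
(a) and (b), the expectation in (c) is at most
$2\|g-h\|_1+2\lambda^{-1/2}\|h\|_2$. Let $\lambda\to\infty$, and then let
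$h\to g$ in $L^1$.
\end{proof}

It remains to take a limit. This is easy because neither the marginals nor the
field $v$ depend on $\lambda$.

\begin{theorem}[Realization by Closed-Loop Trajectories]\label{thm:real}
Suppose that $|f_i(x)|\le C(1+|x|)$ for all $x\in\Rd$ and $i=0,\dots,m$, and that
\[
\int_M\int_I|S^u_t(\theta)|\,dt\,d\gamma(\theta)<\infty .
\]
Then the hypotheses of Theorem~\ref{thm:ce} hold. Moreover, there is a
probability measure $\mathbb P$ on $\Gamma$ such that
$(e_t)_\#\mathbb P=\mu_t$ for every $t\in I$, and $\mathbb P$-almost every
$\omega$ is absolutely continuous with
\[
\dot\omega(t)=f\big(\omega(t),u(t,\omega(t))\big)\qquad\text{for a.e. }t\in I .
\]
\end{theorem}

\begin{proof}
The function $a:=|V|/(1+|X|)\le C(1+\sqrt m\,|U|)$ is integrable on $I\times M$,
and so is $U$. This gives the hypotheses of Theorem~\ref{thm:ce}.

\emph{Step 1: a limit exists.}
Write $a_t=a(t,\Theta(t))$. By Lemma~\ref{lem}(a),
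$|\dot Z^\lambda_t|=a_t(1+|Z^\lambda_t|)$, so
$\frac d{dt}\log(1+|Z^\lambda_t|)\le a_t$. Since
$a_t\le\delta^{-1/2}+(a_t-\delta^{-1/2})^+$, we obtain
\[
\sup_{|t-s|\le\delta}|Z^\lambda_t-Z^\lambda_s|
\le\Big[(1+|Z^\lambda_0|)\,e^{\int_Ia_t\,dt}\Big]
\Big[\sqrt\delta+\int_I(a_t-\delta^{-1/2})^+\,dt\Big].
\]
The first factor is bounded in probability uniformly in $\lambda$, because
$Z^\lambda_0\sim\mu_0$ and $\E\int_Ia_t\,dt=\|a\|_1$. The second has mean
$\sqrt\delta+\|(a-\delta^{-1/2})^+\|_1$, which does not depend on $\lambda$ and
tends to $0$ with $\delta$. By (F2), the laws $\mathbb P_n$ of $Z^{\lambda_n}$
converge weakly to some $\mathbb P$ along a sequence $\lambda_n\to\infty$. Since
$e_t$ is continuous, $(e_t)_\#\mathbb P=\mu_t$ for every $t$.

\emph{Step 2: the limit solves the ODE.}
Fix $t\in I$ and $\varphi\in C^1_c(\Rd)$. The function
$g(s,\cdot)=\mathbf 1_{\{s\le t\}}\langle\nabla\varphi(X_s),V_s\rangle$ is
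integrable, and \eqref{eq:affine} gives
$\bar g=\mathbf 1_{\{s\le t\}}\langle\nabla\varphi,v\rangle$ in $L^1(\mu)$. For
$w\in L^1(\mu)$, set
\[
D_w(\omega)=\Big|\varphi(\omega(t))-\varphi(\omega(0))
-\int_Iw(s,\omega(s))\,ds\Big| .
\]
By the chain rule,
$D_{\bar g}(Z^\lambda)=|\int_Ig^\circ(s,\Theta(s))\,ds|$. Lemma~\ref{lem}(c)
thus gives $\int D_{\bar g}\,d\mathbb P_n\to0$.

Given $\varepsilon>0$, choose a bounded continuous $w$ with
$\int|w-\bar g|\,d\mu\le\varepsilon$. Then $D_w$ is bounded and continuous on
$\Gamma$. Under any law with marginals $(\mu_s)_{s\in I}$, the mean of
$|D_w-D_{\bar g}|$ is at most $\varepsilon$. Therefore
\[
\int D_{\bar g}\,d\mathbb P
\le\varepsilon+\lim_n\int D_w\,d\mathbb P_n
\le2\varepsilon+\lim_n\int D_{\bar g}\,d\mathbb P_n=2\varepsilon .
\]
So $D_{\bar g}=0$ $\mathbb P$-almost surely.

Apply this to all $t\in(I\cap\mathbb Q)\cup\{T\}$ and to countably many test
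functions $\varphi_{j,r}$, with $1\le j\le d$ and $r\in\mathbb N$, where
$\varphi_{j,r}(x)=x_j$ for $|x|<r$. Each $\omega\in\Gamma$ stays inside one of
these balls. Hence, for $\mathbb P$-almost every $\omega$, the function
$v(\cdot,\omega(\cdot))$ is integrable on $I$ and
\[
\omega(t)=\omega(0)+\int_0^tv(s,\omega(s))\,ds
\]
for these $t$. By continuity, the identity holds for all $t\in I$.
\end{proof}

This solves Problem~\ref{prb}. The measure on $\Rd\times\Gamma$ in
\cite[Theorem 4.4]{E} is the image of $\mathbb P$ under
$\omega\mapsto(\omega(0),\omega)$. In particular, under the hypotheses of
Theorem~\ref{thm:real}, if $\gamma$ couples two prescribed measures and
$S(x_0,x_T)$ joins $x_0$ to $x_T$, then closed-loop trajectories carry the first
measure to the second.

Section 3 of \cite{E} also mentions the side condition
$u(t,\cdot)\in L^2_{\rm loc}(\mu_t)$, in addition to the weak formulation.
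Jensen's inequality gives it for almost every $t$ at which
$U_t\in L^2(\gamma)$. It cannot be deduced from integrability alone: take
$f\equiv0$, $X_t=\theta$ uniform on $[0,1]$, and $U_t=\theta^{-1/2}$.

For square-integrable controls, the lemma also measures how closely the
resampled process obeys the feedback at a finite rate.

\begin{corollary}[Error at a Finite Rate]\label{cor:rate}
Suppose that $\|U\|_2<\infty$, and put $U^\lambda_t=U_t(\Theta(t))$. Then
$(Z^\lambda,U^\lambda)\in\Omega$ almost surely. For every $t\in I$, we have
$Z^\lambda_t\sim\mu_t$ and
\[
\E\Big|\int_0^t\big(U^\lambda_s-u(s,Z^\lambda_s)\big)\,ds\Big|^2
\le\frac4\lambda\int_0^t\int_M|U_s-u(s,X_s)|^2\,d\gamma\,ds .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem}(a), the pair is a finite concatenation of admissible arcs and
has the stated marginals. Apply Lemma~\ref{lem}(b) to each coordinate of
$\mathbf 1_{\{s\le t\}}U_s$ and add the results.
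\end{proof}

The integral on the right is the minimum of the flow matching regression loss on
$[0,t]$. The order $1/\lambda$ cannot be improved. Indeed, take
$\dot x=u\,(-x_2,x_1)$ in $\R^2$, with $X_0$ uniform on the unit circle and $U$
an independent fair sign, constant in time. The sign is independent of each
$X_t$, so $u=0$ and $\E[U^\lambda_rU^\lambda_s]=e^{-\lambda|r-s|}$. The left side
then equals $2t/\lambda-2(1-e^{-\lambda t})/\lambda^2$.

\section{Conclusion and Future Outlook}

In flow matching the marginals come with a family of paths. For integrable
controls and fields of at most linear growth, resampling those paths is enough
to construct the closed-loop process. The control-affine structure is needed
only for \eqref{eq:affine} and for the bound on $a$.

Like \cite{E}, we prove existence and make no claim of uniqueness. Our argument
gives convergence along a subsequence. We do not know whether the law of
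$Z^\lambda$ always converges as $\lambda\to\infty$ under the hypotheses of
Theorem~\ref{thm:real}. If it does, resampling selects a distinguished
realization when the closed-loop equation has many solutions.

\appendix
\section{Appendix}

The following example is not used in the proofs above. It shows that the
integrability hypothesis in Theorem~\ref{thm:ce} cannot simply be deleted.

\begin{proposition}[Failure without Integrability]\label{prop:ex}
For the scalar system $\dot x=u$ on $I=[0,1]$, there are data $(M,\gamma,S)$ with
the following properties. Every trajectory is Lipschitz with values in $[0,1]$.
For almost every $t$, the function $U_t$ is bounded on $M$ and $u(t,\cdot)=0$
$\mu_t$-almost everywhere. Nevertheless, \eqref{eq:ce} fails.
\end{proposition}

\begin{proof}
Let $c$ be the Cantor function and put $c_0=0$. For $n\ge1$, let $c_n$ be the
piecewise linear interpolant of $c$ at the endpoints of the $2^{n-1}$ intervals
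left after $n-1$ steps of the middle-thirds construction. Then $c_n\to c$ and
$|c_n-c_{n-1}|\le2^{2-n}$. Near any point outside the Cantor set, $c_n=c$ for all
large $n$. For $x\in[0,1]$, define
\[
b_n=2^{n-3}(c_n-c_{n-1}),\qquad F_n(t,x)=x+b_n(t)\,x(1-x).
\]
We have $\sum_{n\ge1}2^{-n}b_n=c/8$ and $|b_n|\le\frac12$. Hence
$\partial_xF_n\ge\frac12$, and $F_n(t,\cdot)$ is an increasing bijection of
$[0,1]$.

Let $M=\{1,2,\dots\}\times[0,1]$. Under $\gamma$, the first coordinate equals $n$
with probability $2^{-n}$, and the second is independent and uniform. Put
\[
X_t(n,q)=F_n(t,\cdot)^{-1}(q),\qquad
U_t=\dot X_t=-\frac{\dot b_n(t)\,X_t(1-X_t)}{\partial_xF_n(t,X_t)} .
\]
Each trajectory is Lipschitz. Fix $t$ outside the Cantor set. Only finitely many
$\dot b_n(t)$ are nonzero, so $U_t$ is bounded. Given $n$, the state $X_t$ has
density $\partial_xF_n(t,\cdot)$. Therefore
\[
u(t,x)\,d\mu_t(x)=-\sum_{n\ge1}2^{-n}\dot b_n(t)\,x(1-x)\,dx
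=-\tfrac18\,\dot c(t)\,x(1-x)\,dx=0 .
\]
Equation \eqref{eq:ce} would thus say that $\partial_t\mu_t=0$. But $\mu_t$ has
distribution function $x+\frac18c(t)\,x(1-x)$ on $[0,1]$. Its mean is
$\frac12-\frac1{48}c(t)$, which is continuous and not constant.
\end{proof}

\end{document}
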